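# A Short Proof of the Query Complexity Bounds for Private Sequential Search and Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A user wants to locate a point of the unit interval to within $\epsilon/2$ by sequential queries, while an observer of the queries must be unable to confine that point to $L-1$ intervals of length $\delta$. Z. Xu studied this problem in an optimization model and a search model, and proved the same bounds on the number of queries in both, for integers $L\ge2$ and $0<2\epsilon<\delta\le 1/L$. We give one short, self-contained proof for the two models.

1. For the lower bound, we sort the queries and cover the observer's candidates by intervals centered at every second query.
2. For the upper bound, we use $2L-2$ fixed queries and one bisection. Privacy reduces to the pigeonhole principle for $L$ equally spaced points.

The proof yields slightly sharper bounds, which differ by at most two queries when $\delta=1/L$.

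## 1 Introduction

An agent who searches adaptively reveals, through her questions, something about the answers she has received. How many extra questions must she ask to keep her conclusion ambiguous? The thesis of Z. Xu [1] bounds this number in two models, with a separate development for each. We show that both theorems follow from one brief argument.

### 1.1 Preview of the Models

In *Private Optimization*, a user minimizes a weighted sum of convex functions. She knows the weights, and asks a data provider for derivatives of the functions. In *Private Simple Search*, she locates a number by comparisons, and may use a random seed. In both models, an adversary knows her strategy and sees her queries, but not her weights or seed.

### 1.2 Preview of Main Results

Let $N^*$ be the least number of queries of an accurate and private strategy. All logarithms have base 2. Theorems 1 and 2 of [1] state that, in the two models, for an integer $L\ge2$ and $0<2\epsilon<\delta\le1/L$,

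$$
\max\Big\{\Big\lceil\log\frac1\epsilon\Big\rceil,\ \Big\lceil\log\frac\delta\epsilon\Big\rceil+2L-4\Big\}\ \le\ N^*\ \le\ \Big\lceil\log\frac1{L\epsilon}\Big\rceil+2L-1. \tag{1}
$$

We prove (1) in full, without using any result of [1]. The main simplification is a parity observation: once the queries are sorted, every gap between neighbors has an endpoint of odd rank. It shows directly that every run of a private strategy has at least $2L-3$ queries larger than $\delta-\epsilon$.

### 1.3 Related Work

The search model was published by Tsitsiklis, K. Xu and Z. Xu [2], with $2L$ in place of $2L-1$ in the upper bound. J. Xu, K. Xu and Yang [3] determined its query complexity within an additive constant for small $\delta$ as well; we do not reprove that refinement. They also studied convex optimization under different privacy criteria [4].

Several of our ingredients come from these works. From [1] we take:

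- the observation that candidate targets lie in short gaps between queries;
- the separate counting of queries inside and outside an initial interval;
- planted guesses followed by a true or a fake bisection;
- the use of the scale of the weights as a seed.

The halving argument in Lemma 4 is classical. Lemma 1 is the counterpart of Assumption 1 of [4]. A property of this kind is asserted in [1], and we verify it by a change of variable.

The main difference is in how the term $2L$ is obtained. The thesis builds a cover recursively from short gaps and counts the queries in each covering interval. The shortest earlier argument we know, in [3], passes from the covering number to $L$ pairs of nearby queries. To carry this out, one must select well-separated candidates, check that their pairs share no query, and discount the pairs at the boundaries. We instead write down the cover by a formula, so these steps do not arise.

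Our strategy also dispenses with the enumeration of bisection trajectories in [1] and the matching partition of the weight space. Its guesses are placed so that no covering interval can contain two of their centers.

### 1.4 Organization of the Paper

Sections 2 and 3 give the definitions, and Section 4 states the theorem. After the preliminaries in Section 5, we prove the lower bounds in Section 6 and the upper bound in Section 7. Section 8 concludes. Appendix A contains the proofs of the first two lemmas.

## 2 The Models

The models and the privacy criterion are those of [1], in a common vocabulary. An *instance* determines a *secret* known to the user, a *target* $x^*$, and a response to each possible query.

### 2.1 Private Optimization

Fix $m\ge2$. Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_m)$ of differentiable, strictly convex functions on $\mathbb R$ such that $f_k'(0)>0$ and $f_j'(1)<0$ for some $k\ne j$.

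An instance is a pair $(\alpha,f)\in(0,\infty)^m\times\mathcal F$. Its secret is $\alpha$, and its target is the minimizer of $\sum_i\alpha_if_i$ over $[0,1]$. The response to $q\in[0,1]$ is $(f_1'(q),\dots,f_m'(q))$. We call $y=\alpha_1/(1+\alpha_1)$ the *seed* of the instance.

### 2.2 Private Simple Search

An instance is a pair $(y,x^*)\in(0,1)\times[0,1)$. Its secret is the *seed* $y$, the value of a uniform random variable $Y$, and its target is $x^*$. The response to $q\in[0,1)$ is the indicator of $x^*\ge q$.

### 2.3 User Strategy

A strategy of length $N$ chooses each of the queries $q_1,\dots,q_N$, and finally an estimate $\hat x$, as a function of the secret and the preceding responses. Every instance thus produces a query sequence $Q=(q_1,\dots,q_N)$.

## 3 Private User Strategies

**Definition 1.** Fix a strategy and an instance, which produces $Q$. The *information set* $\mathcal I$ is defined as follows.

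1. In optimization, it consists of the targets of all instances that have the same $f$ and produce $Q$.
2. In search, it consists of all $x$ such that $(Y,x)$ produces $Q$ with positive probability.

A set is *$(\delta,k)$-coverable* if it lies in a union of $k$ closed intervals of length at most $\delta$. It is so coverable *almost everywhere* if this holds after removing a set of Lebesgue measure zero. A secret is *good* if $|\hat x-x^*|\le\epsilon/2$ in every instance with that secret.

**Definition 2.** A strategy is *$(\epsilon,\delta,L)$-private* if it meets two constraints.

1. *Accuracy.* Every $\alpha$ is good (optimization), or $Y$ is good with probability one (search).
2. *Privacy.* For every instance, $\mathcal I$ is not $(\delta,L-1)$-coverable almost everywhere (optimization), or not $(\delta,L-1)$-coverable (search).

Two remarks let us treat the models together.

**Remark 1.** Under an accurate strategy, each $x\in\mathcal I$ is the target of an instance that has a good secret and produces $Q$. In optimization, this is immediate. In search, any set of seeds of positive probability contains a good seed.

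**Remark 2.** Adding "almost everywhere" does not change the privacy constraint in search. Indeed, suppose that a closed set omits some $x\in\mathcal I$. All points sufficiently close to $x$ on its right are also omitted. They give the same responses to $Q$ as $x$ does, so they belong to $\mathcal I$. The omitted part of $\mathcal I$ is therefore not a null set. From now on, we use the almost-everywhere form in both models.

## 4 Main Result

Let $N^*(\epsilon,\delta,L)$ be the least length of an $(\epsilon,\delta,L)$-private strategy.

**Theorem 1.** *Let $L\ge2$ be an integer, and let $0<2\epsilon<\delta<1/(L-1)$. In both models,*

$$
\max\Big\{\Big\lceil\log\frac1\epsilon\Big\rceil,\ \Big\lceil\log\Big(\frac\delta\epsilon-1\Big)\Big\rceil+2L-3\Big\}\ \le\ N^*(\epsilon,\delta,L)\ \le\ \Big\lceil\log\Big(\frac1{(L-1)\epsilon}-1\Big)\Big\rceil+2L-2.
$$

**Corollary 1.** *Let $L\ge2$ be an integer, and let $0<2\epsilon<\delta\le1/L$. Then (1) holds in both models. If $\delta=1/L$, the bounds of Theorem 1 differ by at most two.*

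*Proof.* We obtain (1) from

$$
\frac\delta\epsilon-1\ge\frac12\cdot\frac\delta\epsilon
\qquad\text{and}\qquad
\frac1{(L-1)\epsilon}-1\le2\cdot\frac1{L\epsilon}.
$$

Now let $\delta=1/L$ and $u=\delta/\epsilon>2$. If $L=2$, the upper bound is at most $\lceil\log(1/\epsilon)\rceil+2$. If $L\ge3$, use $\frac1{(L-1)\epsilon}-1\le\frac32u-1\le2(u-1)$. ∎

## 5 Preliminaries

The first lemma says that the target can be moved within an interval without any effect outside it. The second says that the target places no restriction on the seed. Both are proved in Appendix A.

**Lemma 1.** *Suppose that the target of an instance lies in an open interval $J\subseteq(0,1)$, and let $x\in J$. There is an instance with target $x$, the same secret, and the same response to every query outside $J$.*

**Lemma 2.** *For all $x,y\in(0,1)$, there is an instance with target $x$ and seed $y$. In optimization, its cost functions $f\in\mathcal F$ can be prescribed arbitrarily.*

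Suppose that the first $k$ queries avoid $J$. By induction, the move in Lemma 1 preserves these queries and their responses. It therefore also preserves the next query, or the estimate if $k=N$.

**Lemma 3.** *In an instance with a good secret, an open interval $J\subseteq(0,1)$ that contains the target and no query has length $|J|\le\epsilon$.*

*Proof.* We can move the target to any point of $J$ without changing $\hat x$. Hence all of $J$ is within $\epsilon/2$ of $\hat x$. ∎

## 6 Proof of Theorem 1: Lower Bounds

Fix an $(\epsilon,\delta,L)$-private strategy of length $N$. Since $N$ is an integer, we may ignore the ceilings.

### 6.1 Lower Bound $\log(1/\epsilon)$

This bound is the case $J=(0,1)$ of the following lemma.

**Lemma 4.** *For every nonempty open interval $J\subseteq(0,1)$, some instance has at least $\log(|J|/\epsilon)$ queries in $J$.*

*Proof.* By Lemma 2, there is an instance with a good secret and with target in $J_0=J$. For $k=0,\dots,N$, we maintain an open interval $J_k\subseteq J$ that contains the current target and none of the first $k$ queries.

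If $q_{k+1}\notin J_k$, put $J_{k+1}=J_k$. Otherwise, let $J_{k+1}$ be a longest component of $J_k\setminus\{q_{k+1}\}$, and move the target into it by applying Lemma 1 to $J_k$. This leaves $q_1,\dots,q_{k+1}$ unchanged.

Suppose that the final instance has $n$ queries in $J$. Only these can have shortened the interval, each by at most one half. By Lemma 3, $2^{-n}|J|\le|J_N|\le\epsilon$. ∎

### 6.2 Lower Bound $\log(\delta/\epsilon-1)+2L-3$

**Lemma 5.** *In every instance, at least $2L-3$ queries exceed $\delta-\epsilon$.*

*Proof.* Sort the queries as $t_1\ge\dots\ge t_N$. Put $t_0=1$, and $t_i=0$ for $i>N$.

Apart from finitely many points, each $x\in\mathcal I$ lies in a gap $(t_{i+1},t_i)$. By Remark 1 and Lemma 3, this gap has length at most $\epsilon$. One of $i$ and $i+1$ is odd, so $|x-t_j|\le\epsilon$ for some odd $j$.

Suppose that $t_{2L-3}\le\delta-\epsilon$. Then $j\ge2L-3$ implies $x\le\delta$. Hence all but finitely many points of $\mathcal I$ are covered by

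$$
[0,\delta]\qquad\text{and}\qquad[t_j-\epsilon,\ t_j+\epsilon]\quad(j\text{ odd},\ 1\le j<2L-3).
$$

These are $L-1$ intervals of length at most $\delta$, which contradicts privacy. Thus $t_{2L-3}>\delta-\epsilon>0$. ∎

By Lemma 4, some instance has at least $\log(\delta/\epsilon-1)$ queries in $(0,\delta-\epsilon)$. By Lemma 5, it has at least $2L-3$ others. This proves the second lower bound. ∎

## 7 Proof of Theorem 1: Upper Bound

**Overview of the Strategy.** The user first tests small windows around $L$ equally spaced points. If the target lies in none of them, she bisects toward it. Otherwise, she already has her estimate, and bisects toward her seed instead.

The strategy only needs to learn whether $x^*\ge q$, for queries $q\in(0,1)$. In optimization, strict convexity makes this equivalent to $\sum_i\alpha_if_i'(q)\le0$, which the user can check. One description therefore serves both models.

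### 7.1 The Strategy

Put

$$
d=\frac1{L-1},\qquad p_j=jd\quad(0\le j\le L-1),\qquad n=\Big\lceil\log\Big(\frac d\epsilon-1\Big)\Big\rceil.
$$

By assumption, $d>\delta>2\epsilon$.

**Part 1: Test the windows.** Query the $2L-2$ points $p_j\pm\epsilon/2$ that lie in $(0,1)$. They cut the domain into *pieces*, each containing its left endpoint. The $L$ pieces around the points $p_j$ are the *windows*, and have length at most $\epsilon$. The other pieces have length $d-\epsilon$. The responses identify the piece containing $x^*$.

**Part 2: Bisect.** Let

$$
z=\begin{cases}y,&\text{if }x^*\text{ lies in a window},\\ x^*,&\text{otherwise.}\end{cases}
$$

Start from the piece containing $z$, whether or not it is a window. Repeat $n$ times: query the midpoint and keep the half containing $z$, assigning the midpoint to the right half. Call the final interval $H$. The user can do this because she knows $y$, and the responses compare $x^*$ with each query.

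**Part 3: Estimate.** If $x^*$ lies in a window, output the midpoint of that window. Otherwise, output the midpoint of $H$.

The strategy submits $n+2L-2$ queries, all distinct.

### 7.2 Completing the Proof of the Upper Bound

**Accuracy Constraint.** Each window has length at most $\epsilon$. If $x^*$ lies in no window, then $x^*\in H$ and $|H|=2^{-n}(d-\epsilon)\le\epsilon$. In either case, $|\hat x-x^*|\le\epsilon/2$.

**Privacy Constraint.** Fix an instance, with query sequence $Q$ and final interval $H$. The query sequence depends only on $z$, and equals $Q$ for every $z\in H$. Thus every instance whose target lies in a window and whose seed lies in $H$ produces $Q$.

Let $x\in(0,1)$ lie in a window. In search, the event $Y\in H$ has positive probability. In optimization, Lemma 2 gives an instance with the same $f$, target $x$, and seed in $H$. In both models, therefore, $x\in\mathcal I$.

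A closed set that covers $\mathcal I$ almost everywhere must now contain each $p_j$, because every neighborhood of $p_j$ meets a window in positive measure. The $L$ points $p_j$ are at mutual distances at least $d>\delta$, so $L-1$ intervals of length at most $\delta$ cannot contain them all. This completes the proof of Theorem 1. ∎

## 8 Conclusions and Future Work

In both models, the term $2L$ has a direct explanation. The adversary needs only one covering interval for every two sorted queries, and the user can force one more interval with two queries.

When $\delta=1/L$, Theorem 1 leaves at most three possible values of $N^*$, and we have not determined the exact one. It would also be interesting to know whether an explicit cover can shorten the more delicate lower bound of [3] for small $\delta$.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 1

In search, replace $x^*$ by $x$. A query outside $J$ compares in the same way with both.

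In optimization, let $h:\mathbb R\to\mathbb R$ be an increasing piecewise linear bijection that fixes every point outside $J$ and satisfies $h(x)=x^*$. The derivative of a differentiable, strictly convex function is continuous and strictly increasing. Hence so is $f_i'\circ h$, and it has a strictly convex antiderivative $\tilde f_i$.

The derivatives of $\tilde f$ and $f$ agree outside $J$, in particular at $0$ and $1$, so $\tilde f\in\mathcal F$. Since $x^*$ is an interior minimizer,

$$
\sum_i\alpha_i\tilde f_i'(x)=\sum_i\alpha_if_i'(x^*)=0.
$$

Thus $(\alpha,\tilde f)$ has target $x$. ∎

### A.2 Proof of Lemma 2

In search, take the instance $(y,x)$.

In optimization, the definition of $\mathcal F$ gives $f_k'(x)>0>f_j'(x)$ for some $k$ and $j$. The linear function $\alpha\mapsto\sum_i\alpha_if_i'(x)$ therefore takes both signs on the convex set $(0,\infty)^m$, and so vanishes at some $\alpha$ in that set. Every positive multiple of this $\alpha$ has target $x$. Choose the multiple whose first coordinate is $y/(1-y)$. ∎
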